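# A complete linear description of the feasible plans in resource loading with precedence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Kis and Leus described the convex hull of the feasible intensity assignments of one order in the resource loading problem, using one variable per execution interval, and left precedence constraints open. We describe the convex hull for any number of orders under arbitrary precedence constraints and time lags, with intensity bounds that may vary over time. The description is explicit and uses at most $3H$ variables per order on a horizon of $H$ periods, instead of up to $\Theta(H^2)$. As in the single-order result, the variables that price excess capacity are not part of the polytope. We determine the dimension, characterize the facets that involve intensities, and separate the new inequalities in $O(H^3)$ operations per order. We also determine for which networks the interval variables can be retained with their single-order inequalities, and show that in general they make linear optimization NP-hard. Finally, we extend the description to time lags between milestones of partial completion.

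**Keywords:** capacity planning, precedence constraints, convex hull, facets, separation

## 1 Introduction

An instance of the resource loading problem (RLP) consists of a set $J$ of $n$ orders and a set $T=\{1,\dots,H\}$ of periods. We write $[u,v]=\{u,\dots,v\}$, which is empty if $u>v$, and $c(X)=\sum_{t\in X}c_t$. Order $j$ has a release period $r_j\in T$ and intensity bounds $0\le LB_{jt}\le UB_{jt}$. It is assigned an *execution interval* $[k,\ell]$ with $r_j\le k\le\ell\le H$, and an intensity vector $y_j$ from
$$P^j_{k\ell}=\{y\in\mathbb R^H:\ y(T)=1,\ \ LB_{jt}\le y_t\le UB_{jt}\text{ for }t\in[k,\ell],\ \ y_t=0\text{ otherwise}\}.\tag{1}$$
The start and the finish of an order are its *events*, and $\tau_e$ is the period of event $e$. We are also given a set $A$ of *time lags* $(e,e',\delta)$ with $\delta\in\mathbb Z$, each requiring $\tau_{e'}\ge\tau_e+\delta$. An ordinary precedence constraint is a lag with $\delta=1$ from a finish to a start.

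A *plan* is a choice of intervals and intensities that meets all these requirements. The RLP asks for a plan with the least total cost of tardiness and of work in excess of regular capacity. Capacity thus affects the cost of a plan but not its feasibility.

**Example 1.** Take one order with $H=3$, $LB=1/3$ and $UB=1$. The intervals $[1,3]$ and $[2,2]$ admit only the intensities $(\frac13,\frac13,\frac13)$ and $(0,1,0)$, with average $(\frac16,\frac23,\frac16)$. The intervals $[1,2]$ and $[2,3]$ use the same two starts and the same two finishes. They give the same average through $(\frac13,\frac23,0)$ and $(0,\frac23,\frac13)$, and they give other averages too. Nothing is lost here by pairing early starts with early finishes, and we will see that this is always so.

The non-preemptive RLP is strongly NP-hard (Talla Nobibon et al. [18]). Song, Kis and Leus [17] introduce a binary variable for each execution interval. Their main theorem describes the resulting convex hull for a single order with constant bounds, and they pose polyhedral results for precedence constraints as a research problem. Kis and Horváth [13] and Dobrovoczki and Kis [5] develop the method for other disjunctions with a network representation, still with one variable per alternative. For a preemptive model, Kis [11] gives a complete description for two activities joined by one precedence constraint. Bianco et al. [3] treat variable intensities with general time lags by branch-and-bound. For fixed durations and no intensity decisions, the time-indexed polytope of a network of lags is known to be integral; see Möhring et al. [16]. We know of no earlier description for a general network of variable-intensity orders.

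Our main result, Theorem 1, is such a description. It needs only the intensities and the time-indexed start and finish variables. Theorem 5 allows interval variables for selected orders, subject to a condition on the network, and contains the main theorem of [17] as a special case. Theorem 6 shows that some condition of this kind is needed.

The proofs use threshold decomposition, the device behind the Lovász extension [15]. The pairing in Example 1 is the north-west corner rule for Monge costs (Hoffman [10]). Eliminating continuous variables while preserving submodularity is an idea of Topkis [19], applied to indicator variables by Han and Gómez [9]. Our contribution is to identify this structure in the RLP and to derive explicit inequalities from it.

Section 2 sets up the time-indexed variables. Section 3 contains the linear description, the dimension, the facets and the separation algorithm. Interval variables are the subject of Section 4 and milestones that of Section 5. Section 6 concludes.

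## 2 Time-indexed formulation

For each event $e$, the step variable $\sigma_{et}$ equals 1 if $\tau_e\le t$ and 0 otherwise. It is the constant 0 for $t\le0$ and the constant 1 for $t\ge H$. We write $s_{jt}$ and $f_{jt}$ for the step variables of the start and the finish of order $j$. The vector $\sigma$ of a plan is called a *timing*. Our object of study is
$$Q=\operatorname{conv}\{(y,\sigma):(y,\sigma)\text{ is a plan}\}.$$

Let $\mathcal E_j$ be the set of pairs $(k,\ell)$ with $r_j\le k\le\ell\le H$ and $P^j_{k\ell}\neq\emptyset$. The last condition means $LB_j([k,\ell])\le1\le UB_j([k,\ell])$. Let $\mathcal O$ be the polytope defined by the following constraints, for all events $e$ and orders $j$:
$$\sigma_{e,t-1}\le\sigma_{et}\qquad t\in T\tag{2}$$
$$s_{j,r_j-1}\le0\tag{3}$$
$$f_{jv}\le s_{j,u-1}\qquad 1\le u\le v+1\le H+1,\quad UB_j([u,v])<1\tag{4}$$
$$s_{ju}\le f_{j,v-1}\qquad 1\le u\le v\le H,\quad LB_j([u,v])>1\tag{5}$$
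$$\sigma_{e',t+\delta}\le\sigma_{et}\qquad (e,e',\delta)\in A,\quad t=0,\dots,H-1.\tag{6}$$
For $\theta\in(0,1]$, define $\sigma^\theta_{et}=1$ if $\sigma_{et}\ge\theta$ and $\sigma^\theta_{et}=0$ otherwise.

**Lemma 1.** *The binary points of $\mathcal O$ are exactly the timings. If $\sigma\in\mathcal O$, then every $\sigma^\theta$ is a timing, and $\sigma=\int_0^1\sigma^\theta\,d\theta$.*

*Proof.* By (2), a binary point encodes a period for each event. Let order $j$ start in $k$ and finish in $\ell$. Constraint (3) says $k\ge r_j$. Constraint (4) forbids $u\le k$ and $\ell\le v$ to hold together. Its members with $u=v+1$ therefore say $k\le\ell$. As the bounds are nonnegative, its other members say $UB_j([k,\ell])\ge1$. Likewise, (5) says $LB_j([k,\ell])\le1$. Constraint (6) follows from the lag, and implies the lag when $t=\tau_e-1$.

Each constraint compares two variables or constants. Thresholding is monotone and fixes 0 and 1, so it preserves all constraints. The integral formula holds coordinatewise. □

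## 3 Polyhedral results

### 3.1 Valid inequalities

Fix an order and drop its index. For $S\subseteq T$, let
$$b_t=\begin{cases}UB_t&t\in S\\ LB_t&t\notin S,\end{cases}\qquad B_t=b([1,t]),\qquad \Delta_S(y,\sigma)=\sum_{t\in S}\big(UB_t(s_t-f_{t-1})-y_t\big).$$
In a plan, $\Delta_S$ is the intensity allowance that the order leaves unused in $S$. With $x^+=\max\{x,0\}$, put
$$\omega_{uv}=\big(\min\{B_u+1,B_v\}-\max\{B_{u-1}+1,B_{v-1}\}\big)^+\qquad u,v\in T.\tag{7}$$
This is the length of the overlap of the real intervals $[B_{u-1}+1,B_u+1)$ and $[B_{v-1},B_v)$. The set $\Omega(S)=\{(u,v):\omega_{uv}>0\}$ has fewer than $2H$ elements, because $u+v$ increases strictly as the overlaps are listed from left to right.

The *overlap inequalities* are
$$\Delta_S(y,\sigma)\ \ge\ \sum_{(u,v)\in R}\omega_{uv}(s_u-f_{v-1})\qquad S\subseteq T,\quad R\subseteq\Omega(S).\tag{8}$$
For a fixed $S$, they are together equivalent to
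$$\Delta_S(y,\sigma)\ \ge\ G_S(\sigma):=\sum_{u,v\in T}\omega_{uv}(s_u-f_{v-1})^+.\tag{9}$$

A point $y$ of a polytope $P\subseteq\mathbb R^H$ is *$S$-saturated* if no positive amount can be moved from one coordinate outside $S$ to one coordinate in $S$ without leaving $P$.

**Proposition 1.** *Let $(s,f)$ encode $I=[k,\ell]$, and let $y\in P_{k\ell}$. Then*
$$\Delta_S(y,\sigma)\ge G_S(\sigma)=(b(I)-1)^+,$$
*with equality if and only if $y$ is $S$-saturated in $P_{k\ell}$. In particular, (8) is valid for $Q$.*

*Proof.* The term $(s_u-f_{v-1})^+$ is 1 if $u\ge k$ and $v\le\ell$, and 0 otherwise. Hence $G_S(\sigma)$ is the length of $[B_{k-1}+1,B_H+1)\cap[0,B_\ell)$, which is $(b(I)-1)^+$.

Both $\Delta_S$ and $\Delta'=\sum_{t\in I\setminus S}(y_t-LB_t)$ are nonnegative, and $\Delta_S-\Delta'=b(I)-1$. Thus $\Delta_S\ge(b(I)-1)^+$, with equality exactly when $\Delta_S=0$ or $\Delta'=0$. This is the condition for $y$ to be $S$-saturated. □

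### 3.2 A linear representation of $Q$

The next lemma splits an intensity vector among given timings. For constant bounds it is equivalent to Theorem 1 of [17]. We include a nearest-point proof, of a kind familiar from base polyhedra [7], because it will be reused in Section 5.

**Lemma 2.** *Let $\sigma=\sum_i\lambda_i\sigma^i$ be a convex combination of timings with positive weights. Fix an order, and let $P_i$ be its polytope (1) under $\sigma^i$. If $y(T)=1$ and*
$$\Delta_S(y,\sigma)\ge\sum_i\lambda_iG_S(\sigma^i)\qquad\text{for all }S\subseteq T,$$
*then $y=\sum_i\lambda_iy^i$ for some $y^i\in P_i$.*

*Proof.* Choose $y^i\in P_i$ so that $d=y-\sum_i\lambda_iy^i$ has minimum Euclidean norm, and suppose $d\ne0$. Since $d(T)=0$, the set $S=\{t:d_t>0\}$ satisfies $d(S)>0$.

Moving $\varepsilon$ from $t'\notin S$ to $t\in S$ in $y^i$ changes $\|d\|^2$ by $-2\lambda_i\varepsilon(d_t-d_{t'})+2\lambda_i^2\varepsilon^2$. This is negative for small $\varepsilon>0$, so every $y^i$ is $S$-saturated. As $\Delta_S$ is affine, Proposition 1 gives
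$$\Delta_S(y,\sigma)=\sum_i\lambda_i\Delta_S(y^i,\sigma^i)-d(S)<\sum_i\lambda_iG_S(\sigma^i),$$
a contradiction. □

**Theorem 1.** *For every set of time lags, $Q$ is the set of points $(y,\sigma)$ that satisfy (2)–(6) and, for every order $j$, the equation $y_j(T)=1$ and the inequalities (8).*

*Moreover, every $(y,\sigma)\in Q$ is a convex combination of plans whose timings are the distinct vectors $\sigma^\theta$, each weighted by the measure of the set of $\theta$ that produce it.*

*Proof.* The system is valid by Lemma 1 and Proposition 1. Conversely, let $(y,\sigma)$ satisfy it. Let $\sigma^1,\dots,\sigma^N$ be the distinct vectors $\sigma^\theta$, with weights $\lambda_1,\dots,\lambda_N$ as in the statement. By Lemma 1, they are timings and $\sigma=\sum_i\lambda_i\sigma^i$.

Fix an order. The term $(s_u^\theta-f_{v-1}^\theta)^+$ is 1 exactly when $f_{v-1}<\theta\le s_u$, so its integral over $\theta$ is $(s_u-f_{v-1})^+$. Consequently,
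$$G_S(\sigma)=\int_0^1G_S(\sigma^\theta)\,d\theta=\sum_i\lambda_iG_S(\sigma^i)\qquad\text{for all }S\subseteq T.\tag{10}$$
By (9) and (10), Lemma 2 applies. It applies to every order $j$ with the same timings and weights, and yields $y_j=\sum_i\lambda_iy_j^i$. Once a timing is fixed, no constraint links the intensities of different orders. Hence each $((y^i_j)_{j\in J},\sigma^i)$ is a plan, and $(y,\sigma)$ is the required combination. □

To compare with [17], introduce interval variables for an order by
$$a_{k\ell}\ge0\quad((k,\ell)\in\mathcal E),\qquad s_t=\sum_{(k,\ell)\in\mathcal E:\,k\le t}a_{k\ell},\qquad f_t=\sum_{(k,\ell)\in\mathcal E:\,\ell\le t}a_{k\ell}\qquad(t\in T).\tag{11}$$
The case $t=H$ gives $\sum a_{k\ell}=1$. The inequalities (41) of [17] state that $y(S)\le\sum a_{k\ell}\max\{y'(S):y'\in P_{k\ell}\}$. By Proposition 1, they can be written as
$$\Delta_S(y,\sigma)\ge\sum_{(k,\ell)\in\mathcal E}a_{k\ell}\,(b([k,\ell])-1)^+\qquad S\subseteq T.\tag{12}$$

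**Corollary 1.** *The system (2)–(6), with $y_j(T)=1$, (11) and (12) for every order, projects onto $Q$. Also, $Q$ has an extended formulation with $O(nH^3+|A|H)$ variables and constraints.*

*Proof.* Every plan extends to a solution of the system. Conversely, $G_S$ is convex, so (11) and (12) imply (9), and Theorem 1 applies. For the second claim, replace (12) by the disjunctive system of Balas [2], namely $y=\sum y^{k\ell}$ with $y^{k\ell}\in a_{k\ell}P_{k\ell}$. Every plan extends to a solution of this system, and the system implies (12). □

The tardiness of an order with due date $d_j$ is $\sum_{t=d_j}^H(1-f_{jt})$, and capacity use depends only on $y$. With tardiness written in this way, the system of Theorem 1 gives the same LP bound as the execution-interval formulation with all cuts (12) and the lag constraints (6). No further inequality in $(y,\sigma,a)$ that is valid for all plans can raise this bound.

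### 3.3 The dimension of $Q$

In Sections 3.3 and 3.4 we assume $Q\ne\emptyset$. Let $\operatorname{lin}X$ denote the span of the differences of points of $X$. For a nonempty face $F$ of $Q$, let $\mathcal O_F$ be its projection onto $\sigma$, and put
$$F(\sigma)=\{y:(y,\sigma)\in F\},\qquad K(F)=\{d:(d,0)\in\operatorname{lin}F\}.$$

**Lemma 3.** *We have $\dim F=\dim\mathcal O_F+\dim K(F)$. The space $K(F)$ is the sum of the spaces $\operatorname{lin}F(\sigma)$ over the timings $\sigma\in\mathcal O_F$. If $\bar\sigma$ is in the relative interior of $\mathcal O_F$, the timings $\bar\sigma^\theta$ suffice in this sum.*

*Proof.* The first claim is the rank–nullity theorem. Clearly $\operatorname{lin}F(\sigma)\subseteq K(F)$. Choose $\bar y$ with $(\bar y,\bar\sigma)$ in the relative interior of $F$, and let $d\in K(F)$. Then $(\bar y+\varepsilon d,\bar\sigma)\in F$ for some $\varepsilon>0$. Theorem 1 decomposes both points into plans with the same timings $\bar\sigma^\theta$ and the same positive weights. All these plans lie in $F$, since $F$ is a face. Subtracting the two decompositions puts $d$ in the sum of the spaces $\operatorname{lin}F(\bar\sigma^\theta)$. □

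Call period $t$ *flexible* for order $j$ if $LB_{jt}<UB_{jt}$. Define a graph $\Gamma_j$ on $T$ as follows. Two flexible periods are adjacent if they lie in an interval $I$ that order $j$ uses in some timing, with $LB_j(I)<1<UB_j(I)$. Let $c_j$ be the number of components of $\Gamma_j$, isolated nodes included.

**Theorem 2.** $\dim Q=\dim\mathcal O+\sum_{j\in J}(H-c_j)$.

*Proof.* Consider the points of a box that have a prescribed coordinate sum. If the sum is the least or the greatest possible, there is one such point. If it lies strictly between, one of the points is interior in every non-fixed coordinate. Their direction space is then spanned by the differences of the unit vectors of those coordinates.

For a timing $\sigma$, the set $Q(\sigma)$ is a product of such sets, one per order. By Lemma 3, $K(Q)$ is therefore the direct sum over $j$ of the spaces spanned by the vectors $\mathbf e_t-\mathbf e_{t'}$, where $tt'$ is an edge of $\Gamma_j$. The $j$th summand has dimension $H-c_j$. Finally, $\mathcal O_Q=\mathcal O$ by Lemma 1. □

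### 3.4 Facets of $Q$

Call a facet *temporal* if it is induced by one of (2)–(6). By Theorem 1, every other facet is induced by an overlap inequality.

Fix $j$, $S$ and $R$. Let $\mathcal O_R$ be the set of $\sigma\in\mathcal O$ with
$$s_{ju}\ge f_{j,v-1}\ \text{ for }(u,v)\in R,\qquad s_{ju}\le f_{j,v-1}\ \text{ for }(u,v)\in\Omega(S)\setminus R.$$
Define a graph on $T$ in which two flexible periods $t,t'$ are adjacent if they lie in an interval $I$ that order $j$ uses in some timing of $\mathcal O_R$, and either

- $t,t'\in S$ and $LB_j(I)<1<b(I)$, or
- $t,t'\notin S$ and $b(I)<1<UB_j(I)$.

Let $c_j(S,R)$ be its number of components.

**Theorem 3.** *The inequality (8) for $j$, $S$ and $R$ induces a non-temporal facet of $Q$ if and only if*

*i) $\dim\mathcal O_R=\dim\mathcal O$, and*

*ii) $c_j(S,R)=c_j+1$.*

*Proof.* Let $F$ be the induced face. By Proposition 1, a plan lies in $F$ exactly when its timing lies in $\mathcal O_R$ and $y_j$ is $S$-saturated. Every nonempty $P^j_{k\ell}$ has an $S$-saturated point, for instance a maximizer of $y(S)$. Thresholding shows that $\mathcal O_R$ is the convex hull of its timings. Hence $F$ projects onto $\mathcal O_R$.

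Suppose that i) fails and $F$ is a facet. Some affine function of $\sigma$ vanishes on $F$ but not on all of $Q$. Its zero set in the affine hull of $Q$ is the affine hull of $F$, so the function does not change sign on $Q$, nor on $\mathcal O$. Thus $\mathcal O_R$ lies in a proper face of $\mathcal O$. One of (2)–(6) is then tight on $F$ but not on all of $Q$, and $F$ is temporal.

Now suppose that i) holds. Any of (2)–(6) that is tight on $F$ is tight on $Q$, so $F$ is not a temporal facet. A relative interior point of $\mathcal O_R$ is also one of $\mathcal O$, and its threshold timings lie in $\mathcal O_R$. By Lemma 3, the timings in $\mathcal O_R$ thus suffice to generate both $K(Q)$ and $K(F)$. For these timings, $Q(\sigma)$ and $F(\sigma)$ are products that differ only in the factor of order $j$. So $K(Q)$ and $K(F)$ differ only in their $j$th summands.

It remains to describe the $S$-saturated points for an interval $I$.

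- If $b(I)=1$, there is just one.
- If $b(I)>1$, they equal $LB_j$ on $I\setminus S$. On $S\cap I$ they range over the box, with sum $1-LB_j(I\setminus S)$. This sum is below the greatest possible, and it is above the least possible exactly when $LB_j(I)<1$.
- If $b(I)<1$, they equal $UB_j$ on $S\cap I$. Their sum on $I\setminus S$ is above the least possible, and it is below the greatest possible exactly when $UB_j(I)>1$.

As in Theorem 2, the $j$th summand of $K(F)$ has dimension $H-c_j(S,R)$. Hence $\dim Q-\dim F=c_j(S,R)-c_j$. □

Both conditions can be tested in polynomial time, because $\mathcal O$ and $\mathcal O_R$ are integral polytopes given by polynomially many inequalities.

**Example 2.** For the order of Example 1 we have $\dim\mathcal O=4$ and $c_j=1$, so $\dim Q=6$. For $S=\{1\}$, the positive overlaps are $\omega_{12}=\omega_{13}=1/3$. The sets $R=\{(1,2)\}$ and $R=\{(1,2),(1,3)\}$ give
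$$y_1+\tfrac13(s_1-f_1)\le s_1,\qquad y_1+\tfrac13(s_1-f_1)+\tfrac13(s_1-f_2)\le s_1.$$
In both cases $\mathcal O_R$ has dimension 4 and the components are $\{1\}$ and $\{2,3\}$. Both inequalities therefore induce facets. They cut off the point $s=(\frac12,1,1)$, $f=(0,\frac12,1)$, $y=(\frac12,\frac13,\frac16)$, which satisfies (2)–(6) and the usual bounds $LB\,(s_t-f_{t-1})\le y_t\le UB\,(s_t-f_{t-1})$.

### 3.5 Separation of the valid inequalities

**Theorem 4.** *The separation problem for $Q$ can be solved with $O(nH^3+|A|H)$ arithmetic operations, using one minimum cut per order in a network of at most $3H+1$ nodes.*

*Proof.* First check (2)–(6), the equations $y_j(T)=1$, and the valid inequalities
$$y'_{jt}:=y_{jt}-LB_{jt}(s_{jt}-f_{j,t-1})\ge0.$$
Suppose that they hold, and fix an order. Its start and finish under $\sigma^\theta$ are nondecreasing in $\theta$, so at most $2H-1$ intervals $I$ occur. These intervals and their weights $a_I$ are found by merging the sorted lists $s$ and $f$. By (10) and Proposition 1,
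$$G_S(\sigma)-\Delta_S(y,\sigma)=y'(S)-\sum_Ia_I\min\{(UB-LB)(S\cap I),\ 1-LB(I)\}.\tag{13}$$

Join a source to each period $t$ with capacity $y'_t$. Join $t$ to each occurring interval $I\ni t$ with capacity $a_I(UB_t-LB_t)$, and join $I$ to a sink with capacity $a_I(1-LB(I))$. The cheapest cut whose source side contains exactly the periods of $S$ has capacity $y'(T)$ minus (13). A minimum cut therefore maximizes (13), and one can be found in $O(H^3)$ operations [8]. If the maximum is positive, (8) is violated for this $S$ and $R=\{(u,v)\in\Omega(S):s_u>f_{v-1}\}$. Otherwise, all inequalities (8) of the order hold. □

The network of [17], which has a node for each execution interval, can have $\Theta(H^2)$ nodes.

## 4 Execution-interval variables under precedence constraints

For $J_0\subseteq J$, let $Q(J_0)$ be the convex hull of the plans when the interval variables $a^j$ of the orders $j\in J_0$ are recorded as well.

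The *event graph* is an undirected multigraph on the events. It has one edge for each order, joining its start and finish, and one edge for each pair of events linked by at least one lag. An edge is a *bridge* if deleting it disconnects its ends.

**Theorem 5.** *Consider the system consisting of (2)–(6), the equations $y_j(T)=1$, the inequalities (8) for $j\notin J_0$, and (11)–(12) for $j\in J_0$. If the edge of every order in $J_0$ is a bridge, this system describes $Q(J_0)$. Otherwise, it fails to do so for some instance with the same event graph.*

*Proof.* The system is valid. Assume the bridge condition, and take a solution $(y,\sigma,a)$. Delete the edges of the orders in $J_0$. On each remaining component $C$, thresholding with a uniformly random $\theta$ gives a distribution $\mu_C$ of event times. The components and the deleted edges form a forest. By (11), each $a^j$ is a distribution of pairs $(k,\ell)$ whose two marginals agree with those given by the adjacent components.

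Root each tree, and sample its root component $C$ from $\mu_C$. To cross an edge $j$ away from the root, sample the time of its far end from $a^j$, conditionally on the time of its near end. Then sample the new component $C'$ from $\mu_{C'}$, conditionally on the time just obtained. By induction, each component $C$ has law $\mu_C$ and each $j\in J_0$ has law $a^j$.

Every lag lies inside a component, so the outcome is a random timing with mean $\sigma$. The hypothesis of Lemma 2 holds by (12) for $j\in J_0$, and by (9) and (10) for $j\notin J_0$. Applying the lemma to each order gives $(y,\sigma,a)\in Q(J_0)$.

Now let the edge of some $j\in J_0$ not be a bridge. Take a path from the start of $j$ to its finish that avoids this edge. Its first edge comes from a lag. Let $H=3$, and let all release periods be 1. Give $j$ the bounds of Example 1, and give all other orders $LB=UB=1$. By pairs of opposite lags, force time to increase by one along the first edge of the path and to stay constant along its other lag edges. Give all remaining lags $\delta=-3$, which makes them vacuous.

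Order $j$ can then use exactly the intervals $[1,2]$ and $[2,3]$. Each is realized by placing all other events at the finish of $j$. Average two such plans, and replace the data of $j$ by $a^j_{13}=a^j_{22}=\frac12$ and $y_j=(\frac16,\frac23,\frac16)$. The result satisfies the system, but $a^j_{13}=0$ throughout $Q(J_0)$. □

For one order without lags, (11) implies (2)–(5). With constant bounds, Theorem 5 then reduces to Theorem 1 of [17].

For general networks, interval variables can express arbitrary costs of durations, which are known to be hard to optimize (De et al. [4]). The next construction also gives an unconditional lower bound on the size of formulations.

**Theorem 6.** *For every graph with $N$ nodes and $M$ edges, there is an instance with $N+M$ orders, $H=3N$, constant bounds and ordinary precedence constraints, such that the stable set polytope of the graph is a coordinate projection of $Q(J)$. Hence linear optimization over $Q(J)$ is strongly NP-hard, and these polytopes have no linear extended formulations of polynomial size.*

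*Proof.* Number the nodes $1,\dots,N$, and let all release periods be 1. Each node $v$ is an order with $LB=1/3$ and $UB=1$. Call it *long* if it uses the interval $[3v-2,3v]$. Each edge $uv$ with $u<v$ is an order with $LB=UB=1/(3(v-u)-2)$, which must follow $u$ and precede $v$.

If $u$ and $v$ are both long, only $3(v-u)-3$ periods lie between them, and the order $uv$ does not fit. The long nodes thus form a stable set. Conversely, make the nodes of a stable set long, and run every other node $v$ in period $3v-1$ alone. Then every edge order fits. The projection onto the coordinates $a^v_{3v-2,3v}$ is therefore the stable set polytope.

The last claim follows from the theorem of Fiorini et al. [6] that, for some graphs on $N$ nodes, every linear extended formulation of this polytope has $2^{\Omega(\sqrt N)}$ inequalities. □

## 5 Milestones of partial completion

We now give each order its own fractions $0=\varphi_0<\varphi_1<\dots<\varphi_m=1$, with events at times $k=\tau_0\le\tau_1\le\dots\le\tau_m=\ell$. Writing $Y_t=y([1,t])$, we require $Y_{\tau_i-1}\le\varphi_i\le Y_{\tau_i}$ for $0<i<m$. Lags may link any events. For example, a lag of 1 from a milestone with $\varphi_i=0.4$ to the start of another order makes that order wait until 40% of the first is done. Such relations occur among the feeding precedences of Alfieri et al. [1].

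### 5.1 Feasible timings

Fix an order. Put $p_0=q_0=k-1$ and $p_m=q_m=\ell$, and put $p_i=\tau_i$ and $q_i=\tau_i-1$ for $0<i<m$. The polytope $P_\tau$ of intensities for the times $\tau$ is given, in terms of $Y_{k-1},\dots,Y_\ell$, by
$$LB_t\le Y_t-Y_{t-1}\le UB_t\quad(t\in[k,\ell]),\qquad Y_{q_i}\le\varphi_i\le Y_{p_i}\quad(0\le i\le m).\tag{14}$$
Let $\pi_{it}$ and $\rho_{it}$ be the step variables of $p_i$ and $q_i$. Each is another name for $\sigma_{it}$ or $\sigma_{i,t+1}$, and (2) implies $\pi_{it}\le\rho_{it}$. For all $i<i'$, replace (4) and (5) by
$$\sigma_{i'v}\le\sigma_{i,u-1}\qquad 1\le u\le v+1\le H+1,\quad UB([u,v])<\varphi_{i'}-\varphi_i\tag{15}$$
$$\pi_{i,u-1}\le\rho_{i',v-1}\qquad 1\le u\le v\le H,\quad LB([u,v])>\varphi_{i'}-\varphi_i.\tag{16}$$

**Lemma 4.** *Lemma 1 holds for the model with milestones after this replacement.*

*Proof.* For binary points, (15) and (16) say that for all $i<i'$ we have $\tau_i\le\tau_{i'}$ and
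$$LB([p_i+1,q_{i'}])\le\varphi_{i'}-\varphi_i\le UB([q_i+1,p_{i'}]).$$
These conditions are necessary by (14). If they hold, put $Y_t=\max_iY^i_t$, where
$$Y^i_t=\varphi_i+LB([p_i+1,t])-UB([t+1,p_i]).$$
The increments of each $Y^i$, and hence those of $Y$, lie between $LB_t$ and $UB_t$. Clearly $Y_{p_i}\ge\varphi_i$. Also $Y^i_{q_h}\le\varphi_h$ for all $i$ and $h$: use the left condition if $i<h$, the right condition if $i>h$, and $q_h\le p_h$ if $i=h$. So (14) is feasible. The thresholding argument is unchanged. □

### 5.2 Valid inequalities and a linear representation

For $\alpha,\beta\in\mathbb R^{\{0,\dots,m\}}$ with $\beta\le\alpha$, let $D(\alpha,\beta)$ be the maximum of $\sum_h(\beta_{i'_h}-\alpha_{i_h})$ over all index sequences $i_1<i'_1\le i_2<i'_2\le\cdots$. The empty sequence has value 0. Below, $\mathbf 1[\alpha>\xi]$ is the vector of coordinatewise indicators.

**Lemma 5.** $D(\alpha,\beta)=\int_{\mathbb R}D(\mathbf 1[\alpha>\xi],\mathbf 1[\beta>\xi])\,d\xi$.

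*Proof.* Let $z_0=\alpha_0$, and let $z_i$ be the median of $z_{i-1}$, $\beta_i$ and $\alpha_i$. We claim that $D(\alpha,\beta)=\sum_{i=1}^m(z_i-z_{i-1})^+$.

Since $\beta\le z\le\alpha$, we have $\beta_{i'}-\alpha_i\le z_{i'}-z_i$, which gives "$\le$". For the converse, cut $z$ at its strict decreases into nondecreasing runs. Each run begins at an index $i$ with $z_i=\alpha_i$. In a non-constant run, the last strict increase ends at an index $i'$ with $z_{i'}=\beta_{i'}$. These pairs $(i,i')$ form a sequence of the required value.

Thresholding commutes with medians, and $(z_i-z_{i-1})^+=\int(\mathbf 1[z_i>\xi]-\mathbf 1[z_{i-1}>\xi])^+d\xi$. Applying the claim on both sides proves the lemma. □

**Proposition 2.** *Let $\sigma$ encode the times $\tau$, and let $y\in P_\tau$ and $S\subseteq T$. Put $\alpha_i=B_{p_i}-\varphi_i$ and $\beta_i=B_{q_i}-\varphi_i$. Then $\Delta_S(y,\sigma)\ge D(\alpha,\beta)$, with equality if $y$ is $S$-saturated in $P_\tau$.*

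*Proof.* Let $i<i'$ and $I=[p_i+1,q_{i'}]$. If $I$ is empty, then $\beta_{i'}-\alpha_i<0$. Otherwise, (14) gives
$$\sum_{t\in S\cap I}(UB_t-y_t)\ \ge\ b(I)-y(I)\ \ge\ \beta_{i'}-\alpha_i.\tag{17}$$
The intervals belonging to one index sequence are disjoint, so $\Delta_S\ge D(\alpha,\beta)$.

Call a nonempty interval $I=[p_i+1,q_{i'}]$ *tight* if $Y_{p_i}=\varphi_i$, $Y_{q_{i'}}=\varphi_{i'}$, and $y=LB$ on $I\setminus S$. Then $i<i'$, and (17) holds with equality throughout.

Let $y$ be $S$-saturated, and let $t\in S\cap[k,\ell]$ have $y_t<UB_t$. Take the largest $p_i<t$ with $Y_{p_i}=\varphi_i$, and the smallest $q_{i'}\ge t$ with $Y_{q_{i'}}=\varphi_{i'}$. They exist because $p_0$ and $q_m$ qualify. Suppose that some $t'\in[p_i+1,q_{i'}]\setminus S$ has $y_{t'}>LB_{t'}$, and move a small amount from $t'$ to $t$.

- If $t'<t$, this lowers $Y$ only on $[t',t-1]$, where no constraint $Y_{p_h}\ge\varphi_h$ is active.
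- If $t'>t$, this raises $Y$ only on $[t,t'-1]$, where no constraint $Y_{q_h}\le\varphi_h$ is active.

Both cases contradict saturation. Hence $t$ lies in a tight interval.

The union of two intersecting tight intervals is tight. The maximal tight intervals are therefore disjoint, and they cover every period that contributes to $\Delta_S$. List them from left to right, with index pairs $(i_h,i'_h)$. As $Y$ is nondecreasing, $\varphi_{i'_h}\le\varphi_{i_{h+1}}$, and so $i'_h\le i_{h+1}$. Summing the equalities (17) gives $\Delta_S\le D(\alpha,\beta)$. □

For $\xi\in\mathbb R$, let $t_i(\xi)$ be the largest $t\in[0,H]$ with $B_t\le\xi+\varphi_i$, or $-1$ if there is none. Define
$$G_S(\sigma)=\int_{\mathbb R}D\Big(\big(1-\pi_{i,t_i(\xi)}\big)_{i=0}^m,\ \big(1-\rho_{i,t_i(\xi)}\big)_{i=0}^m\Big)\,d\xi.\tag{18}$$
For $m=1$ this is the function in (9). The integrand vanishes for $\xi<-1$ and for $\xi\ge B_H$, and the indices $t_i(\xi)$ change only at the points $B_t-\varphi_i$. Thus $G_S$ is a nonnegative combination of $O(mH)$ maxima of affine functions. The condition $\Delta_S\ge G_S$ is a finite family of linear inequalities, one for each choice of an index sequence in every maximum.

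**Theorem 7.** *With milestones and arbitrary time lags, the convex hull of the plans is described by (2), (3), (6) and, for every order, by (15), (16), the equation $y(T)=1$ and the inequalities $\Delta_S(y,\sigma)\ge G_S(\sigma)$ for $S\subseteq T$, with $G_S$ as in (18). For rational data, its separation problem is solvable in polynomial time.*

*Proof.* For a timing, the arguments of $D$ in (18) are $\mathbf 1[\alpha>\xi]$ and $\mathbf 1[\beta>\xi]$, with $\alpha$ and $\beta$ as in Proposition 2. So $G_S(\sigma)=D(\alpha,\beta)$ by Lemma 5. The inequalities are therefore valid, and they are tight at $S$-saturated points. This tightness is all that the proof of Lemma 2 takes from Proposition 1, so Lemma 2 holds for the polytopes $P_\tau$.

For a fractional $\sigma$, passing to $\sigma^\theta$ replaces each argument $x\in[0,1]$ of $D$ by $\mathbf 1[x>1-\theta]$. Applying Lemma 5 for each fixed $\xi$ therefore gives (10). The proof of Theorem 1 now applies, with Lemma 4 in place of Lemma 1.

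To separate, first check the constraints on $\sigma$ and the equations. Then, for each order, compute the vector $d$ of Lemma 2 for the threshold timings. This is a convex quadratic program of polynomial size, and so is solvable in polynomial time [14]. If $d=0$ for all orders, the point is in the hull. Otherwise $\Delta_S<G_S$ for $S=\{t:d_t>0\}$, and the maximizing sequences from the proof of Lemma 5 give a violated linear inequality. □

## 6 Conclusions

In time-indexed variables, the convex hull of the plans is obtained by intersecting the hulls of the individual orders with the standard lag constraints. The overlap inequalities make this description explicit, and they extend to milestones. With execution-interval variables, the corresponding statement holds for bridges of the event graph, while no compact linear description exists for general networks.

We have not tested the inequalities computationally. Our results also do not cover constraints that compare the cumulative progress of two orders in every period, as in Kis [12]. Inequalities that involve the excess-capacity variables are a natural next step, since inequalities valid for all plans in the remaining variables cannot improve the LP bound further.

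## References

[1] A. Alfieri, T. Tolio, and M. Urgo. A project scheduling approach to production planning with feeding precedence relations. *International Journal of Production Research*, 49:995–1020, 2011.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] L. Bianco, M. Caramia, and S. Giordani. Resource levelling in project scheduling with generalized precedence relationships and variable execution intensities. *OR Spectrum*, 38:405–425, 2016.

[4] P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45:302–306, 1997.

[5] P. Dobrovoczki and T. Kis. Facet separation for disjunctive constraints with network flow representation. *Annals of Operations Research*, 2024.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), Article 17, 2015.

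[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[8] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35:921–940, 1988.

[9] S. Han and A. Gómez. Convex submodular minimization with indicator variables. arXiv preprint, 2025.

[10] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 317–327. AMS, 1963.

[11] T. Kis. A branch-and-cut algorithm for scheduling of projects with variable-intensity activities. *Mathematical Programming*, 103:515–539, 2005.

[12] T. Kis. RCPS with variable intensity activities and feeding precedence constraints. In *Perspectives in Modern Project Scheduling*, pages 105–129. Springer, 2006.

[13] T. Kis and M. Horváth. Ideal, non-extended formulations for disjunctive constraints admitting a network representation. *Mathematical Programming*, 194:831–869, 2022.

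[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[15] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[16] R. H. Möhring, A. S. Schulz, F. Stork, and M. Uetz. On project scheduling with irregular starting time costs. *Operations Research Letters*, 28:149–154, 2001.

[17] G. Song, T. Kis, and R. Leus. Polyhedral results and branch-and-cut for the resource loading problem. *INFORMS Journal on Computing*, 33:105–119, 2021. Numbering refers to the report version, KBI_1908, KU Leuven.

[18] F. Talla Nobibon, R. Leus, K. Nip, and Z. Wang. Resource loading with time windows. *European Journal of Operational Research*, 244:404–416, 2015.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.
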